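\documentclass[11pt]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Optimal Degree of Guaranteed Envy-Freeness\\
of Simultaneous Proportional Cake-Cutting Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree of guaranteed envy-freeness (DGEF) of a proportional cake-cutting
protocol, introduced by Lindner and Rothe, is the worst-case number of ordered
pairs of players in which the first does not envy the second. We determine how
large it can be without interaction. In a \emph{simultaneous} protocol, each
player sends one finite list of marks and values, and all guarantees must hold
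for every positive valuation consistent with these reports.

For deterministic protocols that divide the whole cake among $n\geq3$ players,
the answer depends on boundedness. If the number of marks is bounded by any
function of $n$, the optimal DGEF is exactly $2n-2$, so Steinhaus's Cut Your Own
Piece protocol cannot be improved. If the number of marks need only be finite,
the optimal DGEF is exactly $n(n+1)/2-2$ for $n\geq4$, and $5$ for $n=3$. For
$n\geq8$ this exceeds the value $\lceil n^2/2\rceil+1$ that Lindner and Rothe
obtained with interaction. Requiring contiguous portions lowers the optimum to
$2n-2$ again.
\end{abstract}

\section{Introduction}

Since Steinhaus~\cite{Ste48} posed the problem of dividing a cake fairly, two
standards have received most of the attention. A division among $n$ players is
proportional if everyone obtains at least $1/n$ of the cake by her own measure,
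and envy-free if nobody prefers another player's portion. Lindner and
Rothe~\cite{LR09} proposed a scale between the two. Their \emph{degree of
guaranteed envy-freeness} (DGEF) counts how many of the $n(n-1)$ possible
envy-free-relations a proportional protocol secures in the worst case. They
analyzed the classical protocols on this scale and designed a finite bounded
protocol that secures $\lceil n^2/2\rceil+1$ relations.

With unrestricted interaction, the top of the scale has since been reached.
Aziz and Mackenzie~\cite{AM16} found a finite bounded envy-free protocol, and
recent preprints need only polynomially many queries~\cite{MS26,Azi26}. These
results do not address another theme of~\cite{LR09}, namely that a high DGEF
comes from having the players evaluate each other's pieces. The clearest
example there is the Cut Your Own Piece protocol~\cite{Ste69}, in which each
player independently marks $n$ pieces of equal value. Lindner and Rothe argue
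that these marks yield $2n-2$ relations and no more, since the players share no
boundaries except the two ends of the cake~\cite[Lemma~5.4]{LR09}.

We ask whether this limit is due to those particular marks or to the absence of
interaction. The question belongs to the simultaneous model of Balkanski,
Br\^anzei, Kurokawa, and Procaccia~\cite{BBKP14}, where each player chooses her
marks as an arbitrary function of her own valuation. They showed that this
model permits proportionality and approximate envy-freeness, and they proved an
impossibility theorem for exact envy-freeness. On the DGEF scale, that leaves
the whole range from $2n-2$ to $n(n-1)-1$.

We close this gap for deterministic protocols and positive valuations. No
finite \emph{bounded} simultaneous proportional protocol guarantees more than
$2n-2$ relations, however fast its bound grows with $n$. The proof uses Ramsey's
theorem to deprive the players of useful common boundaries. With finite but
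\emph{unbounded} reports, the players can create common boundaries without
communicating, and the optimum rises to $n(n+1)/2-2$ for $n\geq4$. Our protocol
for this case relies on the chromatic number of Kneser hypergraphs.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:dgef} describes the
model and states the main theorem. The new protocol is given in
Section~\ref{sec:protocol}, and the matching impossibility results in
Section~\ref{sec:upper}. Section~\ref{sec:related} discusses earlier work and
the origin of our tools, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $[m]=\{1,\dots,m\}$. The cake is $[0,1]$ and the players are
$p_1,\dots,p_n$, where $n\geq3$. A \emph{valuation} is a nonatomic Borel
probability measure on $[0,1]$. As in~\cite{LR09}, valuations are
\emph{positive}: every interval of positive length has positive value. We write
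$v_i$ for the valuation of $p_i$ and call $(v_1,\dots,v_n)$ a \emph{profile}.

A \emph{division} is a partition of the whole cake into portions
$C_1,\dots,C_n$, each a finite union of intervals. It is \emph{contiguous} if
each portion is an interval, and \emph{proportional} if $v_i(C_i)\geq1/n$ for
all $i$. An ordered pair $(i,j)$ with $i\neq j$ is an \emph{envy-relation} if
$v_i(C_i)<v_i(C_j)$, and an \emph{envy-free-relation} otherwise. When comparing
pieces of cake we ignore finite sets of points. In particular, two pieces
\emph{meet} if their intersection has positive length.

We use three published results.

\begin{theorem}[Ramsey~\cite{Ram30}]\label{thm:ramsey}
If the $k$-element subsets of an infinite set are colored with finitely many
colors, then some infinite subset has all its $k$-element subsets of one color.
\end{theorem}

\begin{theorem}[Alon, Frankl, and Lov\'asz~\cite{AFL86}]\label{thm:afl}
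Let $r\geq2$ and $N\geq rk+(\chi-1)(r-1)$. If the $k$-element subsets of $[N]$
are colored with $\chi$ colors, then some $r$ pairwise disjoint ones have the
same color.
\end{theorem}

\begin{theorem}[Stromquist and Woodall~\cite{SW85}]\label{thm:sw}
For any $n$ nonatomic probability measures on an interval and any
$\alpha\in[0,1]$, some union of at most $n$ intervals has value $\alpha$ in each
of the measures.
\end{theorem}

\section{Degrees of Guaranteed Envy-Freeness without Interaction}
\label{sec:dgef}

\subsection{Simultaneous Protocols}

A \emph{report} consists of finitely many \emph{marks} $0=x_0<\dots<x_m=1$ and
the values of the \emph{cells} $[x_{k-1},x_k]$. A valuation is
\emph{consistent} with the report if it gives the cells these values.

\begin{definition}\label{def:sim}
A \emph{finite simultaneous protocol} specifies, for each player, a function
that maps every valuation to a report with which it is consistent. It also
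specifies a function, the \emph{referee}, that maps the $n$ reports to a
division. The protocol is \emph{bounded} if the number of marks has a bound
depending only on $n$.

The protocol is \emph{proportional} if every division it produces is
proportional for all profiles consistent with the reports received. Its
\emph{DGEF} is the largest $d$ such that every division it produces has at
least $d$ envy-free-relations for all such profiles.
\end{definition}

These functions need not be continuous, measurable, or computable, and the
referee may cut anywhere. Quantifying over consistent profiles prevents a
player from encoding her whole valuation in the digits of a mark.

The definition covers every protocol in which each player answers finitely many
cut and evaluation queries~\cite{RW98}, chosen adaptively from \emph{her own}
earlier answers. Take as her marks all points occurring in her queries and
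answers. Every consistent valuation gives the same answers and thus leads to
the same division. For such protocols, Definition~\ref{def:sim} therefore agrees
with the DGEF of~\cite{LR09}.

\subsection{The Optimal Degrees}

\begin{theorem}\label{thm:main}
For $n\geq3$ players with positive valuations, the largest DGEF of a
deterministic simultaneous proportional protocol is as given in
Table~\ref{tab:main}.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Class of protocols & Optimal DGEF & Protocol & Upper bound\\
\hline\hline
Finite bounded & $2n-2$ & Proposition~\ref{prop:cyop} & Lemma~\ref{lem:bounded}\\
\hline
Finite, $n=3$ & $5$ & Theorem~\ref{thm:protocol} & Lemma~\ref{lem:finite}\\
Finite, $n\geq4$ & $n(n+1)/2-2$ & Theorem~\ref{thm:protocol} & Lemma~\ref{lem:finite}\\
\hline
Finite, contiguous divisions & $2n-2$ & Proposition~\ref{prop:cyop} & Lemma~\ref{lem:contiguous}\\
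\hline
\end{tabular}
\caption{The optimal DGEF of simultaneous proportional protocols.}
\label{tab:main}
\end{table}

That $2n-2$ can be attained is due to Lindner and Rothe~\cite[Lemma~5.4]{LR09}.
We include a short proof based on the usual left-to-right rule
(see~\cite{BBKP14}).

\begin{proposition}\label{prop:cyop}
There is a bounded simultaneous proportional protocol with contiguous divisions
and a DGEF of at least $2n-2$.
\end{proposition}

\begin{proof}
Player $p_i$ marks the points $q_i(r)$ with $v_i([0,q_i(r)])=r/n$ for
$0\leq r\leq n$. Put $y_0=0$. For $r=1,\dots,n$, choose an unserved player $p_i$
whose $q_i(r)$ is least, set $y_r=q_i(r)$, and give her $[y_{r-1},y_r]$. Since
$y_{r-1}\leq q_i(r-1)$, she receives at least $1/n$.

Everyone values the first portion at most $1/n$, which gives $n-1$
envy-free-relations. For $r<n$, the $r$th player served values the $n-r$ later
portions at $(n-r)/n$ in total, so she does not envy all of their owners. This
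gives $n-1$ further relations.
\end{proof}

\section{A Finite Simultaneous Protocol with Optimal DGEF}\label{sec:protocol}

Our protocol is shown in Figure~\ref{fig:protocol}. Each player refines the
dyadic grid until it is fine in her own measure. The players may stop at
different levels, but the coarsest of their grids is common to all of them. The
referee groups its intervals into blocks. If the players roughly agree on the
blocks, he compares pieces that are nested and differ in a single endpoint. If
they disagree, he uses the disagreement to remove all envy between two groups.

\begin{figure}[ht]
\centering
\begin{tabular}{|lp{122mm}|}
\hline
\multicolumn{2}{|l|}{Set $N=n^3-1$ and $\delta=1/(40n^{12})$. Each player $p_i$
performs Steps~1 and~2 on her own.}\\[1mm]
\textbf{Step 1.} & Find the least $d_i$ such that all intervals
$[(\ell-1)2^{-d_i},\ell2^{-d_i}]$, $\ell\in[2^{d_i}]$, are worth at most
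$\delta$. Mark their endpoints.\\
\textbf{Step 2.} & For each union $U$ of these intervals with $v_i(U)\geq1/n$,
mark the least point $x_i(U)$ such that $T_i(U)=U\cap[0,x_i(U)]$ is worth $1/n$.
Report all marks and the values of the cells.\\[1mm]
\multicolumn{2}{|l|}{The referee performs the remaining steps.}\\[1mm]
\textbf{Step 3.} & Let $p_z$ be a player with least $d_z$. For
$0\leq\ell\leq N$, let $b_\ell$ be the least point of her dyadic grid with
$v_z([0,b_\ell])\geq\ell/N$. The $N$ intervals $[b_{\ell-1},b_\ell]$ are the
\emph{blocks}.\\
\textbf{Step 4.} & If every player values every block at least $n^{-3}$, divide
the cake as in Lemma~\ref{lem:agree}.\\
\textbf{Step 5.} & Otherwise, divide the cake as in Lemma~\ref{lem:disagree}.\\
\hline
\end{tabular}
\caption{A finite simultaneous proportional protocol for $n\geq3$ players.}
\label{fig:protocol}
\end{figure}

The level $d_i$ exists because $x\mapsto v_i([0,x])$ is uniformly continuous.
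Steps~1 and~2 take finitely many cut and evaluation queries, and $d_i$ and the
points $x_i(U)$ can be read off the report. By construction, the endpoints of
the blocks are marks of every player, each cell is worth at most $\delta$ to
the player reporting it, and $p_z$ values each block at least $1/N-\delta$. In
the next two lemmas, $(v_1,\dots,v_n)$ is any profile consistent with the
reports. The divisions depend on the reports only.

\subsection{When the Players Roughly Agree}

\begin{lemma}\label{lem:agree}
In Step~4, the referee can guarantee proportionality and $n(n+1)/2-2$
envy-free-relations. For $n=3$, he can guarantee proportionality and five such
relations.
\end{lemma}

\begin{proof}
A union $U$ of $n^2$ blocks is worth at least $1/n$ to everyone, so all the
pieces $T_i(U)$ have been marked. They are totally ordered by inclusion. Color
$U$ with a player whose piece $T_i(U)$ is largest. Since
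\[
N=n^3-1\geq(n-1)n^2+(n-1)(n-2),
\]
Theorem~\ref{thm:afl} yields disjoint unions $U_1,\dots,U_{n-1}$ of the same
color. Rename the corresponding player $p_n$. For $j=1,\dots,n-1$ in turn, give
the name $p_j$ to a player not yet renamed whose piece in $U_j$ is smallest.
Then
\begin{equation}\label{eq:nested}
T_i(U_j)\subseteq T_n(U_j)\ \text{ for all $i$},\qquad
T_j(U_j)\subseteq T_i(U_j)\ \text{ for $i>j$}.
\end{equation}
Assign
\[
C_j=T_j(U_j)\ \text{ for $j\leq n-2$},\qquad
C_n=[0,1]\setminus\bigcup_{j=1}^{n-1}T_n(U_j),
\]
and let $C_{n-1}$ be the rest of the cake. By~\eqref{eq:nested}, these portions
are disjoint and $C_{n-1}$ contains $T_{n-1}(U_{n-1})$. Also,
$v_n(C_n)=1-(n-1)/n=1/n$. Hence the division is proportional.

By the first part of~\eqref{eq:nested}, everyone values each $T_n(U_j)$ at least
$1/n$, and therefore values $C_n$ at most $1/n$. So nobody envies $p_n$. By the
second part, $v_i(C_j)\leq1/n$ whenever $j\leq n-2$ and $i>j$. The number of
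envy-free-relations is thus at least
\[
(n-1)+\sum_{j=1}^{n-2}(n-j)=\frac{n(n+1)}2-2.
\]

For $n=3$, color $U$ instead with an ordering of the three players that sorts
their pieces by inclusion. There are six colors and $26\geq2\cdot9+5$. After
renaming, we obtain disjoint $U_1,U_2$ with
$T_1(U_j)\subseteq T_2(U_j)\subseteq T_3(U_j)$ for $j=1,2$. Let $C_1=T_2(U_1)$
and $C_2=T_2(U_2)$, and let $C_3$ be the rest. Player $p_2$ values all three
portions at $1/3$. Player $p_3$ values $C_1$ and $C_2$ at most $1/3$ each, and
$p_1$ values them at least $1/3$ each. The division is proportional, and the
only possible envy-relation is $(1,2)$.
\end{proof}

\subsection{When the Players Disagree}

\begin{lemma}\label{lem:disagree}
In Step~5, the referee can guarantee proportionality and $n(n+1)/2-1$
envy-free-relations.
\end{lemma}

\begin{proof}
Some block $S$ is worth less than $n^{-3}=1/(N+1)$ to one player and at least
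$1/N-\delta$ to $p_z$. These values differ by more than $1/(2n^6)$. The referee
knows all the numbers $v_i(S)$. Let $\theta$ be the midpoint of the largest gap
between consecutive ones in sorted order. Then $|v_i(S)-\theta|\geq1/(4n^7)$ for
all $i$, and both groups
\[
P^+=\{i:v_i(S)>\theta\},\qquad P^-=\{i:v_i(S)<\theta\}
\]
are nonempty. Put $\kappa=1/(8n^{10})$ and
\[
u_j=(2j-n-1)\kappa,\qquad
c_j=\begin{cases}
\phantom{-}|P^-|/(2n^2)&\text{if }j\in P^+,\\
-|P^+|/(2n^2)&\text{if }j\in P^-.
\end{cases}
\]
Both sequences sum to zero, $|u_j|\leq(n-1)\kappa$, and
$1/(2n^2)\leq|c_j|<1/(2n)$. Therefore each of the sequences
\[
\sigma_j=1/n+u_j+(1-\theta)c_j,\qquad \sigma'_j=1/n+u_j-\theta c_j
\]
is positive and sums to one.

Let $\hat v_i$ be the valuation that is consistent with $p_i$'s report and
uniform on each of her cells. The referee gives $p_j$ the fraction $\sigma_j$ of
$S$ and the fraction $\sigma'_j$ of its complement, exactly in all the measures
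$\hat v_i$. To do so, he applies Theorem~\ref{thm:sw} $n-1$ times within each of
these two sets, always laying the unassigned intervals end to end and
normalizing the measures. Each application adds at most $2n$ cuts, so there are
at most $2+4n(n-1)\leq4n^2$ cuts in total. We obtain
\begin{equation}\label{eq:values}
\hat v_i(C_j)=1/n+u_j+c_j\,(v_i(S)-\theta).
\end{equation}
Only cells with a cut in their interior can contribute differently to
$v_i(C_j)$ and $\hat v_i(C_j)$. Hence
$|v_i(C_j)-\hat v_i(C_j)|\leq4n^2\delta<\kappa$.

The last term of~\eqref{eq:values} is at least $1/(8n^9)=n\kappa$ if $i$ and $j$
are in the same group, and at most $-n\kappa$ otherwise. So $v_i(C_j)>1/n$ in
the first case and $v_i(C_j)<1/n$ in the second. Thus the division is
proportional, with no envy between the groups. If $j<i$ are in the same group,
then $\hat v_i(C_i)-\hat v_i(C_j)=u_i-u_j\geq2\kappa$, so $p_i$ does not envy
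$p_j$. This leaves at most
$\binom{|P^+|}2+\binom{|P^-|}2\leq\binom{n-1}2$ envy-relations, and
$n(n-1)-\binom{n-1}2=n(n+1)/2-1$.
\end{proof}

The two lemmas together give the following result.

\begin{theorem}\label{thm:protocol}
The finite simultaneous protocol in Figure~\ref{fig:protocol} is proportional.
Its DGEF is at least $5$ for $n=3$ and at least $n(n+1)/2-2$ for $n\geq4$.
\end{theorem}

\begin{remark}\label{rem:broadcast}
Unboundedness is needed only to find the blocks. Suppose that one player may
first announce $N$ blocks of equal value to her. Each player then marks their
endpoints, a partition into $1/\delta$ intervals of equal value, and the points
$x_i(U)$ for those unions $U$ of $n^2$ blocks that she values at least $1/n$.
Both lemmas apply unchanged. So a single announcement gives the same guarantees
with a number of marks depending only on $n$.
\end{remark}

\section{Proof of the Upper Bounds in Theorem~\ref{thm:main}}\label{sec:upper}

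Fix a finite simultaneous proportional protocol. In analyzing a run, we may
credit the players with additional marks while keeping the division, since this
only shrinks the sets of consistent valuations. We credit a player whose
valuation is $v$ with all marks that any of the $n$ players would make for $v$.
Marks then depend on the valuation alone, and their number remains bounded if
the protocol is bounded.

For a given run, let $e_i$ be the largest number of players that $p_i$ envies
under a valuation consistent with her report. These valuations can be chosen
independently for different players, so
\begin{equation}\label{eq:dgef}
\mathrm{DGEF}\leq n(n-1)-\sum_{i=1}^n e_i.
\end{equation}

\subsection{What a Report Leaves Undetermined}

If an open interval contains no mark of $p_i$, we may redistribute its value in
any way among the portions it meets. The resulting nonatomic measure $w$ need
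not be positive. However, for small $\eta>0$, the mixture $(1-\eta)w+\eta v_i$
is a consistent valuation that preserves any finitely many strict inequalities
satisfied by $w$. We use this without further comment.

The \emph{core} $K_i$ of $p_i$ is the union of those of her cells that are
contained in $C_i$.

\begin{lemma}\label{lem:core}
In every run, $v_i(K_i)\geq1/n$. If equality holds and $w$ is consistent with
$p_i$'s report, then $e_i\geq|\{j\neq i:w(C_j)>1/n\}|$.
\end{lemma}

\begin{proof}
Let $w$ be consistent with the report and let $0<\eta<1$. In each cell outside
the core, move all but a fraction $\eta$ of the value lying in $C_i$ to the rest
of that cell. The new valuation is consistent and values $C_i$ at most
$v_i(K_i)+\eta$, and no other portion has lost value. Letting $\eta$ tend to
zero gives the first claim by proportionality. Taking $\eta$ small enough gives
the second.
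\end{proof}

The next lemma describes reports whose boundaries are staggered in the same
order all along the cake. In this situation, all but two players may be envied
by everyone else.

\begin{lemma}\label{lem:stair}
Suppose that for some run there are a number $\varepsilon\geq0$, a partition of
some set $[m]$ into nonempty parts $I_1,\dots,I_n$, and, for each $i$, disjoint
open intervals $G_{i,1},\dots,G_{i,m}$ containing no mark of $p_i$, such that
the following hold for all $i,j\in[n]$.
\begin{enumerate}
\item[(a)] $v_i(G_{i,k})>n^2\varepsilon$ for all $k$, and
$\sum_{k\in I_j}v_i(G_{i,k})\geq1/n-\varepsilon$.
\item[(b)] $G_{i,k}$ meets $G_{j,k}$ for all $k$, and $G_{j,k}\subseteq C_j$ for
$k\in I_j$.
\item[(c)] If $i<j$, and $k$ and $k+1$ lie in different parts, then $G_{j,k}$
meets $G_{i,k+1}$.
\end{enumerate}
Then the DGEF is at most $2n-2$.
\end{lemma}

\begin{proof}
If $k\in I_j$ and $k+1\in I_i$ with $i<j$, then $C_j$ meets $C_i$ by (b) and
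(c), which is impossible. Hence $I_1,\dots,I_n$ are sets of consecutive indices
and occur in this order.

Fix $i$, and let $J=[n]\setminus\{1,i,n\}$. For $j\in J$, define
\[
k(j)=\min I_{j+1}\ \text{ if $j>i$},\qquad
k(j)=\max I_{j-1}\ \text{ if $j<i$}.
\]
These indices are distinct, and $G_{i,k(j)}$ meets $C_j$ by (b) and (c). Put
$\tau=\min_k v_i(G_{i,k})/n$, so that $\tau>n\varepsilon$.

We change $v_i$ in two stages. First, for all $j\in[n]$ and $k\in I_j$, place
the entire value of $G_{i,k}$ in $C_j$. This is possible by (b). Second, for
each $j\in J$, move the amount $|j-i|\tau$ within $G_{i,k(j)}$ to $C_j$. That
interval is worth at least $n\tau$, so the amount is available.

In the second stage, each $C_j$ with $j\in J$ gains $|j-i|\tau$ and loses
$(|j-i|-1)\tau$. Its final value is therefore at least
\[
1/n-\varepsilon+\tau>1/n+(n-1)\varepsilon.
\]
All the value of the intervals $G_{i,k}$ with $k\notin I_i$ lies outside $C_i$.
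So the final value of $C_i$ is at most
$1-(n-1)(1/n-\varepsilon)=1/n+(n-1)\varepsilon$. Thus $e_i\geq|J|$. Summing over
$i$ gives $\sum_i e_i\geq(n-1)(n-2)$, and \eqref{eq:dgef} completes the proof.
\end{proof}

\subsection{Finite Bounded Protocols}

\begin{lemma}\label{lem:bounded}
A bounded simultaneous proportional protocol has a DGEF of at most $2n-2$.
\end{lemma}

\begin{proof}
Let $M$ bound the number of marks credited to a player, and fix an integer
$L>2M(n^2+1)^{2M}$.

\emph{Fixing the values at which marks occur.}
For $A=\{a_1<\dots<a_{L-1}\}\subset(0,1)$, put $a_0=0$ and $a_L=1$. Let $v_A$
spread the value $1/L$ uniformly over each interval $[a_{\ell-1},a_\ell]$. Color
$A$ with the set of those $\ell\in[L]$ for which the closed interval
$[a_{\ell-1},a_\ell]$ contains a mark made for $v_A$. By
Theorem~\ref{thm:ramsey}, there is a set $H\subset(0,1)$ of $n(L-1)$ points
whose $(L-1)$-element subsets all have the same color $Z$. Note that
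$|Z|\leq2M$ and $1,L\in Z$.

\emph{Removing short gaps.}
Start with $W=\bigcup_{\ell\in Z}[(\ell-1)/L,\ell/L]$. Call the components of
$[0,1]\setminus W$ \emph{gaps}, and let $\varepsilon$ be the current total
length of $W$. While some gap has length at most $n^2\varepsilon$, add it to
$W$. Initially $\varepsilon\leq2M/L$. There are fewer than $2M$ additions, and
each multiplies $\varepsilon$ by at most $n^2+1$. At the end we therefore have
$\varepsilon<1$, and there remain $m\geq1$ gaps $(\alpha_k,\beta_k)$ with
\[
0<\alpha_1<\beta_1<\alpha_2<\dots<\beta_m<1.
\]
Their endpoints are multiples of $1/L$. Their lengths $g_k$ satisfy
$g_k>n^2\varepsilon$ and $\sum_k g_k=1-\varepsilon$. In particular,
$\varepsilon<1/n^2$.

\emph{Staggering the players.}
For $y\in[0,1]$, let $\phi(y)=|\{k:\beta_k\leq y\}|$. Order the pairs
$(i,\ell)\in[n]\times[L-1]$ lexicographically by $(\phi(\ell/L),i,\ell)$, and
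assign the points of $H$ to them from left to right. Write $Q_i(\ell/L)$ for the
point assigned to $(i,\ell)$. For fixed $i$, these points increase with $\ell$,
since $\phi$ is nondecreasing. Let $A_i$ be the set they form, and run the
protocol with $v_i=v_{A_i}$.

We have $v_i([0,Q_i(\ell/L)])=\ell/L$, and $A_i$ has color $Z$. So the interval
\[
G_{i,k}=(Q_i(\alpha_k),Q_i(\beta_k))
\]
is worth $g_k$ to $p_i$ and contains none of her marks. Now
$\phi(\alpha_k)=k-1$ and $\phi(\beta_k)=k$ for all $k$. This gives
$Q_i(\alpha_k)<Q_j(\beta_k)$ for all $i$ and $j$, so $G_{i,k}$ meets $G_{j,k}$.
For $i<j$ and $k<m$, it also gives
\[
Q_j(\alpha_k)<Q_i(\alpha_{k+1})<Q_j(\beta_k)<Q_i(\beta_{k+1}),
\]
so $G_{j,k}$ meets $G_{i,k+1}$.

\emph{Finding the partition.}
Let $I_j=\{k:G_{j,k}\subseteq C_j\}$. These sets are disjoint, because $G_{i,k}$
meets $G_{j,k}$. Each $G_{j,k}$ lies in a single cell of $p_j$, so it can meet
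her core only if $k\in I_j$. Lemma~\ref{lem:core} now yields
$\sum_{k\in I_j}g_k\geq1/n-\varepsilon>0$. The gaps whose indices belong to no
$I_j$ have total length at most
$(1-\varepsilon)-n(1/n-\varepsilon)=(n-1)\varepsilon$. Every gap is longer than
this, so $I_1,\dots,I_n$ partition $[m]$. All hypotheses of
Lemma~\ref{lem:stair} are satisfied.
\end{proof}

\subsection{Finite Unbounded Protocols}

For $t\in(1-1/n,1)$, let $w_t$ have density $2/(1+t)$ on $[0,t]$ and $1/(1+t)$
on $(t,1]$. We credit a player whose valuation is $w_t$ with the additional mark
$t$. We first find $n$ such valuations whose reports are so similar that the
referee has no spare value to distribute.

\begin{lemma}\label{lem:align}
There are $t_1<\dots<t_n$ such that the run with $v_i=w_{t_i}$ has the following
properties. All players have the same number $m$ of cells, which we denote by
$E_{i,k}=[x_{i,k-1},x_{i,k}]$, and:
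\begin{enumerate}
\item[(i)] For each $k$, the sequence $x_{1,k},\dots,x_{n,k}$ is weakly
monotone. There is an index $s$ with $x_{i,s}=t_i$ for all $i$.
\item[(ii)] $E_{i,k}$ meets $E_{j,k}$ for all $i,j,k$.
\item[(iii)] There is a partition $I_1,\dots,I_n$ of $[m]$ such that the sets
$K_{i,j}=\bigcup_{k\in I_j}E_{i,k}$ satisfy $v_i(K_{i,j})=1/n$ for all $i,j$,
and $K_{j,j}$ is the core of $p_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_0(t)<\dots<x_m(t)$ be the marks for $w_t$, with $x_s(t)=t$. For
$I\subseteq[m]$, let $V_t(I)$ be the total value of the cells with indices in
$I$, and let $\mathcal I=\{I:V_t(I)=1/n\}$. Choose a rational $\gamma>0$ such
that all cells have length at least $\gamma$ and $|V_t(I)-1/n|\geq\gamma$ for
all $I\notin\mathcal I$.

There are uncountably many $t$ and only countably many tuples
$(m,s,\mathcal I,\gamma)$. So some infinite sequence of distinct parameters
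shares one tuple. Pass to a subsequence along which every $x_k(t)$ is monotone,
and hence convergent. Each $V_t(I)$ converges too, since the $k$th cell is worth
$(x_k(t)-x_{k-1}(t))/(1+x_s(t))$ if $k>s$, and twice that if $k\leq s$. Take $n$
sufficiently late terms and label them $t_1<\dots<t_n$. As $t=x_s(t)$ is
monotone along the subsequence, this labeling keeps or reverses their order,
which gives (i). For all $i,j,k,I$, we can also ensure that
\[
|x_k(t_i)-x_k(t_j)|<\gamma,\qquad |V_{t_i}(I)-V_{t_j}(I)|<\gamma/n.
\]
The first inequality gives (ii).

Let $I_j$ index the cells in the core of $p_j$. By (ii), these sets are
disjoint, so
\[
\sum_j V_{t_j}(I_j)<\sum_j V_{t_1}(I_j)+\gamma\leq1+\gamma.
\]
Each term on the left is at least $1/n$ by Lemma~\ref{lem:core}, and is
therefore less than $1/n+\gamma$. Hence $I_j\in\mathcal I$, that is,
$V_{t_i}(I_j)=1/n$ for every $i$. All cells have positive value, so the sets
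$I_j$ cover $[m]$. This proves (iii).
\end{proof}

\begin{lemma}\label{lem:finite}
A finite simultaneous proportional protocol has a DGEF of at most $5$ for $n=3$
and at most $n(n+1)/2-2$ for $n\geq4$.
\end{lemma}

\begin{proof}
Consider the run from Lemma~\ref{lem:align}, and let $h$ satisfy $s\in I_h$. Let
$i<\ell$. The measures $(1+t_i)v_i$ and $(1+t_\ell)v_\ell$ agree outside
$[t_i,t_\ell]$, and this interval lies in $E_{\ell,s}$ by (i) and (ii). For
$j\neq h$, the set $K_{\ell,j}$ does not meet that cell. Consequently,
\begin{equation}\label{eq:excess}
v_i(K_{\ell,j})=\frac{1+t_\ell}{1+t_i}\cdot\frac1n>\frac1n
\qquad\text{for $i<\ell$ and $j\neq h$.}
\end{equation}
Taking $\ell=j$ shows that $v_i(C_j)>1/n$ whenever $i<j$ and $j\neq h$. Each
core is worth exactly $1/n$ to its owner, so Lemma~\ref{lem:core} gives
\begin{equation}\label{eq:count}
\sum_i e_i\geq\binom n2-(h-1)\geq\binom{n-1}2.
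\end{equation}
By \eqref{eq:dgef}, the DGEF is at most $n(n+1)/2-1$, which settles $n=3$.

For $n\geq4$ we need one more envy-relation. If $h<n$, then \eqref{eq:count}
already provides it. If $h=n$, the count includes nothing from $e_{n-1}$ or
$e_n$. We may therefore assume $h=n$ and $e_{n-1}=e_n=0$.

Let $\ell\in\{n-1,n\}$. We claim that $K_{\ell,1}\subseteq C_1\cup C_\ell$.
Otherwise, some $C_j$ with $j\notin\{1,\ell\}$ meets a cell of $K_{\ell,1}$. By
(ii) and (iii), $C_j$ also meets every cell of $K_{\ell,j}$. These cells
together are worth more than $1/n$ to $p_\ell$, and we can move their value into
$C_j$. Lemma~\ref{lem:core} then gives $e_\ell\geq1$, a contradiction. The claim
follows, and it implies
\[
K_{n-1,1}\cap K_{n,1}\subseteq C_1.
\]

For every $k$, the union $E_{1,k}\cup E_{n,k}$ is an interval by (ii), and it
contains both endpoints of $E_{n-1,k}$ by (i). Hence
$K_{n-1,1}\subseteq K_{1,1}\cup K_{n,1}$. Since $K_{1,1}\subseteq C_1$, we
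conclude that $K_{n-1,1}\subseteq C_1$.

Finally, $2<n-1$ and $h\neq1$, so \eqref{eq:excess} gives $v_2(C_1)>1/n$. The
pair $(2,1)$ was not counted in \eqref{eq:count}. Applying Lemma~\ref{lem:core}
with $w=v_2$ thus raises the count by one.
\end{proof}

\subsection{Contiguous Divisions}

\begin{lemma}\label{lem:contiguous}
A finite simultaneous proportional protocol whose divisions are contiguous has
a DGEF of at most $2n-2$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:stair} to the run from Lemma~\ref{lem:align}, with
$\varepsilon=0$ and with $G_{i,k}$ the interior of $E_{i,k}$. Conditions (a) and
(b) follow from (ii) and (iii).

Since $C_j$ is an interval, $I_j$ consists of consecutive indices. If $k$ and
$k+1$ lie in different parts, then $[k]$ is a union of $r$ parts for some
$1\leq r<n$. So $v_i([0,x_{i,k}])=r/n$ for all $i$. Because
$r(1+t_i)/(2n)<1-1/n<t_i$, it follows that $x_{i,k}=r(1+t_i)/(2n)$, which
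strictly increases with $i$. Together with (ii), this gives
$x_{j,k-1}<x_{i,k}<x_{j,k}<x_{i,k+1}$ for $i<j$, and (c) follows.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Related Work and Discussion}\label{sec:related}

The closest work is that of Lindner and Rothe~\cite{LR09}, who supply the
measure, and of Balkanski et al.~\cite{BBKP14}, who supply the model.
Lemma~\ref{lem:bounded} extends the analysis of Cut Your Own Piece
in~\cite{LR09} from one marking rule to all bounded ones.
Theorem~\ref{thm:protocol} shows that boundedness is essential to this
extension. It also shows that the link drawn in~\cite[Lemma~3.4]{LR09} between
missing evaluations and a linear DGEF does not carry over to all protocols in
which no player is shown another's pieces.

The impossibility theorem of~\cite{BBKP14} forces one envy-relation. For
proportional protocols, we force $(n-1)(n-2)$ of them when reports are bounded.
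When reports are merely finite and $n\geq4$, we force $\binom{n-1}2+1$. Both
numbers are optimal. This is compatible with the approximately envy-free
protocols of~\cite{BBKP14}, since the DGEF counts envy of any size. Our
impossibility proofs need only valuations with positive piecewise constant
densities, but they require that no bounds on these densities are promised in
advance.

Br\^anzei, Paparas, and Recker~\cite{BPR20} study how many queries
proportionality needs in a limited number of rounds. Br\^anzei and
Nisan~\cite{BN19} study the communication needed for approximate fairness,
including in a single round. Brams, Jones, and Klamler~\cite{BJK11} count the
players that any one player may envy in interactive proportional protocols.
Stromquist~\cite{Str08} rules out finite envy-free protocols with contiguous
divisions, even with interaction.

Several of our tools have earlier sources. Moving value within unexplored
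intervals is a standard adversary argument, used for example by
Procaccia~\cite{Pro09}. The use of Ramsey's theorem to make an algorithm's
behavior independent of the particular numbers it sees follows Yao~\cite{Yao81}
and Naor and Stockmeyer~\cite{NS95}. The greedy choice in Lemma~\ref{lem:agree}
is that of the Last Diminisher protocol~\cite{Ste48}. Lemma~\ref{lem:disagree}
adapts the classical idea of turning a disagreement into a strict
advantage~\cite{BT95}, in the form based on near-exact division~\cite{RW98}.

\section{Conclusions}\label{sec:concl}

For deterministic simultaneous proportional protocols and positive valuations,
the optimal DGEF is $2n-2$ if reports are bounded or divisions are contiguous.
Without these restrictions it is $n(n+1)/2-2$ for $n\geq4$. By
Remark~\ref{rem:broadcast}, one preliminary announcement already takes bounded
protocols from a linear to a quadratic DGEF.

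It would be interesting to know the optimal DGEF for each fixed number of
rounds. Also, our protocol uses exponentially many marks in the size of its
grid. We leave open how many marks are needed to exceed $2n-2$ when an upper
bound on the densities is known.

\end{document}
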